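\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{question}{Question}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\load}{load}
\newcommand{\Point}{\mathrm{POINT}_3}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Optimal mistake bounds for private online learning\\ of finite classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

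\begin{document}
\maketitle

\begin{abstract}
We determine the optimal expected number of mistakes of an
$(\epsilon,\delta)$-differentially private online learner for point
functions on three elements, against oblivious realisable adversaries. For
every horizon $T$, every $0<\epsilon\le1$ and every $0\le\delta<1$, it is
\[
 \Theta\left(\min\left\{T,\ \frac{L^{2/3}+\sqrt{L\lambda}}{\epsilon},\
 \frac L\epsilon,\ \frac1\delta\right\}\right),
 \qquad L=\log(2+\epsilon T),\quad \lambda=\log(2+\epsilon/\delta).
\]
The same rate holds for every nontrivial finite class, with constants
depending on the class. The term $\sqrt{L\lambda}$ strengthens the recent
$(\log T)^{2/3}$ lower bound of Sanyal. For example, at
$\delta=\exp(-(\log T)^{2/3})$ it raises the best known bound from
$(\log T)^{2/3}$ to $(\log T)^{5/6}$. The lower bound extends to every class
of Littlestone dimension $d\ge2$ with a factor $d$, and this extension is
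tight for the class of all functions on $d$ points when $T\ge d^2/\epsilon$.
The upper bound comes from a new learner. At $\delta=1/\log T$ it makes
$O((\log T)^{2/3})$ mistakes, where the previous bound was $O(\log T)$.
\end{abstract}

\section{Introduction}

A class of Littlestone dimension $d$ can be learned online with at most $d$
mistakes on any realisable stream, however long~\cite{Lit88}. Under
differential privacy such classes remain learnable, with $O(\log T)$ mistakes
in $T$ rounds when the other parameters are fixed~\cite{GL21}. Sanyal and
Ramponi~\cite{SR22} asked whether privacy forces the mistake bound to grow
with $T$.

\medskip
\noindent\textbf{Private online learning of point functions.}
The answer depends on $\delta$, already for the class $\Point$ of point
functions on three elements. Fix $\epsilon$. If $\delta$ is polynomially small
in $T$, then $\Theta(\log T)$ mistakes are necessary and
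sufficient~\cite{LWY24}. For every $\delta$, $O(1/\delta)$ mistakes
suffice~\cite{DSS24}. Sanyal~\cite{San26} recently proved the lower bound
$\Omega(\min\{(\log T)^{2/3},1/\delta\})$, which is tight for
$\delta\ge(\log T)^{-2/3}$. A gap remained throughout the range between these
two regimes, and~\cite{San26} lists closing it at $\delta=\Theta(1/\log T)$ as
its first open problem.

\begin{question}
What is the optimal private mistake bound for $\Point$ as a function of $T$,
$\epsilon$ and $\delta$?
\end{question}

We answer this question up to absolute constants. Throughout the paper,
$0<\epsilon\le1$ and $0\le\delta<1$. For real $u>0$ put
$L(u)=\log(2+\epsilon u)$ and $\lambda=\log(2+\epsilon/\delta)$, and define
\begin{equation}\label{eq:phi}
 \Phi(u)=\min\left\{u,\ \frac{L(u)^{2/3}+\sqrt{L(u)\lambda}}{\epsilon},\
 \frac{L(u)}\epsilon,\ \frac1\delta\right\}.
\end{equation}
Let $M^*(\cH,T)$ be the optimal worst-case expected number of mistakes of an
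$(\epsilon,\delta)$-private online learner of $\cH$.

\begin{theorem}\label{thm:point}
For all $T\ge1$, $0<\epsilon\le1$ and $0\le\delta<1$, we have
$M^*(\Point,T)=\Theta(\Phi(T))$.
\end{theorem}

Table~\ref{tab:comparison} shows that both sides of the gap move. At
$\delta=\exp(-(\log T)^\alpha)$, the optimal exponent of $\log T$ is
$\max\{2/3,(1+\alpha)/2\}$. This exceeds the exponent in the previous lower
bounds for every $\alpha\in(1/3,1)$, and is below the exponent in the previous
upper bounds for every $\alpha\in(0,1)$.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
$\delta$ & Previous lower bound & Previous upper bound & Theorem~\ref{thm:point}\\
\midrule
$\ge(\log T)^{-2/3}$ & $1/\delta$ & $1/\delta$ & $1/\delta$\\
$1/\log T$ & $(\log T)^{2/3}$ & $\log T$ & $(\log T)^{2/3}$\\
$e^{-(\log T)^\alpha}$, $0<\alpha\le\frac13$
 & $(\log T)^{2/3}$ & $\log T$ & $(\log T)^{2/3}$\\
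$e^{-(\log T)^\alpha}$, $\frac13<\alpha<1$
 & $(\log T)^{\max\{2/3,\alpha\}}$ & $\log T$ & $(\log T)^{(1+\alpha)/2}$\\
$\le T^{-\Omega(1)}$ & $\log T$ & $\log T$ & $\log T$\\
\bottomrule
\end{tabular}
\caption{Expected mistakes for $\Point$ at $\epsilon=1/100$, up to constants.
The lower bounds $1/\delta$ and $(\log T)^{2/3}$ are from~\cite{San26}, and
$(\log T)^\alpha$ and $\log T$ follow from~\cite{LWY24}. The previous upper
bounds are from~\cite{DSS24,GL21,LWY24}.}
\label{tab:comparison}
\end{table}

\medskip
\noindent\textbf{General Littlestone classes.}
The lower bound accumulates along a shattered tree.

\begin{theorem}\label{thm:dimension}
Let $\cH$ have finite Littlestone dimension $d\ge2$. For all $T\ge1$,
$0<\epsilon\le1$ and $0\le\delta<1$, we have
$M^*(\cH,T)=\Omega(d\,\Phi(T/d))$. In particular, if $T\ge(d/\epsilon)^2$ and
$\delta\le\min\{\epsilon^2,1/4\}$, then
\[
 M^*(\cH,T)=\Omega\left(\min\left\{
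 \frac d\epsilon\Big((\log T)^{2/3}+\sqrt{\log T\log(1/\delta)}\Big),\
 \frac d\epsilon\log T,\ \frac d\delta\right\}\right).
\]
\end{theorem}

The corresponding theorem of~\cite{San26} does not have the square-root term,
and it assumes $\delta\le\min\{\epsilon^2,1/4\}$ throughout.

\medskip
\noindent\textbf{A matching learner.}
The upper bound applies to every finite domain.

\begin{theorem}\label{thm:upper}
Let $\cX$ be finite and $\cH\subseteq\{0,1\}^\cX$. For all $T\ge1$,
$0<\epsilon\le1$ and $0\le\delta<1$, we have
$M^*(\cH,T)=O(|\cX|\,\Phi(T))$.
\end{theorem}

Call a class \emph{nontrivial} if two of its members agree at one point and
disagree at another.

\begin{corollary}\label{cor:classes}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item If $\cH$ consists of all functions on $d\ge2$ points and
$T\ge d^2/\epsilon$, then $M^*(\cH,T)=\Theta(d\,\Phi(T/d))$. In this range,
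Theorem~\ref{thm:dimension} is therefore the best lower bound that holds for
all classes of dimension $d$.
\item Every nontrivial finite class has $M^*(\cH,T)=\Theta_\cH(\Phi(T))$.
\item At $\epsilon=1/100$ and $\delta=1/(100\log T)$, a nontrivial class of
finite Littlestone dimension has $M^*(\cH,T)=\Theta_\cH((\log T)^{2/3})$ if it
is finite, and $M^*(\cH,T)=\Theta_\cH(\log T)$ if it is infinite.
\end{enumerate}
\end{corollary}

The infinite case of (iii) is a combination of known
results~\cite{CLNSS24,Han24,LWY25}. Together with the finite case, it shows
that the Littlestone dimension does not determine the growth rate in $T$.

\subsection{Problem setting and preliminaries}

\noindent\textbf{Setting.}
We use the model of~\cite{San26}. A stream $S=((x_t,y_t))_{t=1}^T$ of examples
from $\cX\times\{0,1\}$ is fixed before the learner runs. It is
\emph{realisable} by $\cH\subseteq\{0,1\}^\cX$ if one $f\in\cH$ satisfies
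$f(x_t)=y_t$ for all $t$.

\begin{definition}[Private online learning]
In round $t$, the learner releases a function $h_t:\cX\to\{0,1\}$, possibly
outside $\cH$, and then receives $(x_t,y_t)$. It makes a mistake if
$h_t(x_t)\ne y_t$. Write $\cA(S)=(h_1,\dots,h_T)$. The learner is
$(\epsilon,\delta)$-private if
\[
 \bP[\cA(S)\in E]\le e^\epsilon\,\bP[\cA(S')\in E]+\delta
\]
for every event $E$ and all streams $S,S'$, realisable or not, that differ in
one example.
\end{definition}

Thus $M^*(\cH,T)$ is the infimum, over private learners, of the supremum of
the expected number of mistakes over realisable streams. The class $\Point$
consists of the functions $x\mapsto\one\{x=j\}$ on $\{1,2,3\}$, for $j=1,2,3$.
A complete binary tree with points at its internal nodes and labels $0,1$ on
their outgoing edges is \emph{shattered} by $\cH$ if each root-to-leaf path is
realisable. The Littlestone dimension is the largest depth of such a tree.

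Logarithms are natural, and $1/\delta=\lambda=\infty$ when $\delta=0$. Implicit
constants are absolute unless they carry a subscript. We write $L=L(T)$. Besides
basic composition, we use two standard properties of privacy.

\begin{fact}\label{fact:dp}
Let a mechanism be $(\epsilon',\delta')$-private, where
$\epsilon',\delta'\ge0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=3pt]
\item Inputs differing in at most $q$ entries satisfy the privacy inequality
with parameters $(q\epsilon',\,qe^{(q-1)\epsilon'}\delta')$.
\item Fix all input entries but one. Let that entry equal $z$ with probability
$\gamma$, and otherwise draw it from a fixed distribution. Any two values of
$z$ then satisfy the privacy inequality with parameters
$(\log(1+\gamma(e^{\epsilon'}-1)),\,\gamma\delta')$.
\end{enumerate}
\end{fact}

Part (a) is group privacy. For (b), as in~\cite[Proposition~1]{San26}, let
$a,b,u$ be the probabilities of an event under the two values of $z$ and under
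the fixed distribution. Then $a\le b+(e^{\epsilon'}-1)\min\{b,u\}+\delta'$ and
$\min\{b,u\}\le\gamma b+(1-\gamma)u$, which gives the claim.

\subsection{Technical ideas}

In this overview $\epsilon$ is constant, and $\kappa$ denotes $\lambda$ clipped
to the range $[L^{1/3},L]$. Apart from the term $1/\delta$, the optimal rate is
$\sqrt{L\kappa}$.

\medskip
\noindent\textbf{Lower bound.}
The adversary hides informative examples among dummy examples, as
in~\cite{DSS24,LWY24,San26}. It works inside nested intervals, as
in~\cite{CLNSS24,San26}. At each stage, however, it inserts a whole cluster of
$\Theta(\kappa)$ examples, which is about the largest number covered by group
privacy. The cluster is chosen by the greedy rule of~\cite{LWY24}, so each of
its members causes a mistake with constant probability.

We must then find a later subinterval on which the learner has barely improved.
Split the current interval into $n$ blocks. Suppose that a cluster lowers the
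error probability in the subsequent blocks by $\eta$, wherever it starts.
Earlier blocks are unaffected, so the discrete Hilbert transform of the error
sequence has mean about $\eta\log n$ at the start of the cluster. The Hilbert
transform of a bounded sequence has exponential tails, and the cluster
multiplies probabilities by only $e^{O(\kappa)}$. Hence
$\eta=O(\kappa/\log n)$. There is room for $L/\log n$ stages. With $\log n$ of
order $\sqrt{L\kappa}$, the total improvement is a small constant and the
clusters contain $\Theta(\sqrt{L\kappa})$ examples.

\medskip
\noindent\textbf{Upper bound.}
It suffices to release a score that, in any given round, usually distinguishes
a bit stream with many ones from the all-zero stream. The binary tree
mechanism~\cite{DNPR10,CSS11} uses each bit at all $L$ levels of the tree. We
instead group the levels into bands of width $w$, and let each subtree of a band
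ignore its first nonempty leaf. Changing one bit then affects only one band,
and a prefix loses only one nonempty node per band, or $L/w$ in total. We take
noisy measurements at one random level in each band. After rescaling, their sum
has noise $w\sqrt{L/w}$. The two errors balance at $L^{2/3}$.

This score counts nonempty nodes, so it undercounts clustered ones. We therefore
run a version of it for each cluster size $1,2,4,\dots,\kappa/2$. Larger
clusters can be tested across several levels at once, with few false positives.
The largest sizes contribute the term $\sqrt{L\kappa}$. Intermediate sizes are
easier than both extremes and receive geometrically smaller shares of the
privacy budget, so combining all sizes costs only a constant factor. Clusters
of size at least $\kappa$ are detected outright, and this is the only place
where $\delta>0$ is needed.

\subsection{Related work}

The closest work is~\cite{San26}. We use its variance argument as a black box
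for the $L^{2/3}$ term of the lower bound (Fact~\ref{fact:sanyal}). Our proofs
of the $\sqrt{L\lambda}$ term and of the upper bound do not depend on it.

Two logarithmic lower bounds are known at $\delta=\Theta(1/\log T)$. Dmitriev,
Szab\'o and Sanyal~\cite{DSS24} prove one for restricted families of learners,
such as those whose output is concentrated on the dummy stream. Cohen et
al.~\cite{CLNSS24} prove one for point functions on a domain that grows with
$T$. Theorem~\ref{thm:point} shows that these restrictions cannot be removed.
Cohen et al.\ also prove an $\Omega(\log T)$ bound for monitors that must avoid
false alarms over the entire stream. That bound does not apply to our score,
which is only required to be accurate in each round separately.

Upper bounds for all Littlestone classes appear in~\cite{GL21,LWY25,Lyu26}, and
each has a factor $\log T$. Recent lower bounds for continual
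counting~\cite{BDL26,HL26} also test for a step by summing over scales. They
concern counting error and do not directly give mistake bounds.

\section{Lower bounds for online learning}\label{sec:lower}

\subsection{Lower bound for POINT}

Fix distinct points $x_0$ and $x$. A \emph{one-bit stream} consists of
\emph{dummy} examples $(x_0,0)$ and \emph{informative} examples $(x,b)$, for a
single bit $b$. With $x_0=3$ and $x=1$, every such stream is realisable by
$\Point$. The lower bound in Theorem~\ref{thm:point} therefore follows from the
next proposition.

\begin{proposition}\label{prop:onebit}
Every $(\epsilon,\delta)$-private learner makes $\Omega(\Phi(T))$ expected
mistakes on some one-bit stream of length $T$.
\end{proposition}

\begin{proof}
The three lemmas used here are proved in Section~\ref{sec:lowerproofs}. The
first extends the bound of~\cite{San26} to all $\delta$.

\begin{lemma}\label{lem:baseline}
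Every $(\epsilon,\delta)$-private learner makes
$\Omega(\min\{T,L^{2/3}/\epsilon,1/\delta\})$ expected mistakes on some one-bit
stream of length $T$.
\end{lemma}

This proves the proposition if $\lambda<L^{1/3}$, or if $L$ is bounded by an
absolute constant. From now on, assume that $\lambda\ge L^{1/3}$ and that $L$
is sufficiently large.

For $R\subseteq[T]$, draw a fair bit $B$ and run the learner on the stream that
has $(x,B)$ in the rounds of $R$ and dummies elsewhere. Let $P_R$ be the law of
the error sequence $(\one\{h_t(x)\ne B\})_{t\le T}$. Write
$\mu_R(t)=\bP[h_t(x)\ne B]$, and let $\mu_R(I)$ be its average over an interval
$I$. Set $\delta_q=qe^{q\epsilon}\delta$. We use only the following properties.
\begin{enumerate}[label=(E\arabic*),itemsep=0pt]
\item $\mu_\varnothing(t)=1/2$ for every $t$.
\item $\mu_R(t)$ depends only on the elements of $R$ that are smaller than $t$.
\item If $|C|\le q$, then $P_{R\cup C}(E)\le e^{q\epsilon}P_R(E)+\delta_q$ for
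every event $E$.
\end{enumerate}
Property (E3) is group privacy, averaged over $B$. The main estimate limits how
much a cluster can help in all later blocks.

\begin{lemma}\label{lem:persistence}
Let $q\ge1$ and $p\ge\max\{2,q\epsilon\}$. Split an interval $I$ into $n\ge2$
consecutive blocks $I_1,\dots,I_n$ of equal length. For each $\tau\in[n]$, let
$C_\tau\subseteq I_\tau\cup\dots\cup I_n$ have at most $q$ elements. Then for
every $R$ there are $\tau<s$ with
\[
 \mu_{R\cup C_\tau}(I_s)\ge\mu_R(I)-\frac{6p}{\log n}-\delta_q .
\]
\end{lemma}

Choosing the clusters greedily gives one stage of the construction.

\begin{lemma}\label{lem:stage}
Let $q,p,n$ be as in Lemma~\ref{lem:persistence}. Let $I$ be an interval lying
after all elements of $R$, and suppose that $\ell=\lfloor|I|/n\rfloor\ge1$. Put
\[
 \eta=\frac{6p}{\log n}+\delta_q+\frac{q+1}{\ell}.
\]
If $\mu_R(I)-\eta\ge3/8$, then there are a set $C\subseteq I$ of exactly $q$
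rounds and an interval $I'\subseteq I$ lying after $C$ such that
\[
 \mu_{R\cup C}(t)\ge\frac14\quad(t\in C),\qquad
 |I'|\ge\frac\ell8,\qquad
 \mu_{R\cup C}(I')\ge\mu_R(I)-\eta .
\]
\end{lemma}

Choose
\[
 \kappa=\min\Big\{\lambda,\frac L{64}\Big\},\quad
 p=\frac\kappa8,\quad
 q=\Big\lfloor\frac p\epsilon\Big\rfloor,\quad
 J=\Big\lfloor\sqrt{\frac{L}{64\kappa}}\Big\rfloor,\quad
 n=\big\lceil e^{12\kappa J}\big\rceil .
\]
For large $L$ we have $\kappa\ge L^{1/3}$, $p\ge2$ and $1\le J\le\sqrt L$. We
also have $(16n)^J\le e^{13\kappa J^2}\le e^{L/4}$.

Start with $R=\varnothing$ and $I=[T]$, and apply Lemma~\ref{lem:stage} $J$
times, replacing $(R,I)$ by $(R\cup C,I')$ each time. We claim that after $j$
stages,
\begin{equation}\label{eq:invariant}
 |I|\ge\frac{T}{(16n)^j},\qquad \mu_R(I)\ge\frac12-\frac{j}{8J}.
\end{equation}
For $j=0$ this is (E1). Suppose that it holds for some $j<J$. The definitions of
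$L$ and $\lambda$ give $\epsilon T\ge e^L/2$ and
$\delta/\epsilon\le2e^{-\kappa}$. In particular $|I|\ge n$, and so
$\ell\ge|I|/(2n)\ge Te^{-L/4}$. The three terms of $\eta$ therefore satisfy
\[
 \frac{6p}{\log n}\le\frac1{16J},\qquad
 \delta_q\le2pe^{p-\kappa}\le e^{-L^{1/3}/2},\qquad
 \frac{q+1}\ell\le2Le^{-3L/4}.
\]
Since $J\le\sqrt L$, we get $\eta\le1/(8J)$ for large $L$. Thus
Lemma~\ref{lem:stage} applies and gives~\eqref{eq:invariant} for $j+1$.

The final set $R$ has $Jq$ elements. By (E2), later stages do not change the
error probabilities at earlier insertions. Hence the expected number of
mistakes is at least
\[
 \sum_{t\in R}\mu_R(t)\ge\frac{Jq}4\ge\frac{\sqrt{L\kappa}}{1024\,\epsilon},
\]
and one of the two values of $B$ attains this bound. Finally,
$\lambda\ge L^{1/3}$ implies
$\epsilon\Phi(T)\le\min\{2\sqrt{L\lambda},L\}\le8\sqrt{L\kappa}$.
\end{proof}

\subsection{Lower bound for general Littlestone classes}

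We concatenate hard streams along a shattered tree, in the same way
as~\cite{DSS24,LWY24,San26}.

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Let $x_0$ be the root of a shattered tree of depth $d$. Use $(x_0,0)$ as the
dummy example and move to the child labelled zero. No node in this subtree
carries $x_0$, since the tree is shattered. Form $k=\min\{d-1,T\}$ phases of
length $N=\lfloor T/k\rfloor$, and fill the remaining rounds with dummies.

Suppose that the earlier phases are fixed and that the current node carries
$x$. Running the learner on this fixed prefix and then on $N$ further examples
defines a private learner with horizon $N$. Proposition~\ref{prop:onebit} gives
a one-bit stream, with some label $b$, on which it makes $\Omega(\Phi(N))$
expected mistakes. Append this stream and follow the edge labelled $b$. The
final stream is realisable because its labels lie on one path. Later phases do
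not affect earlier hypotheses, so the total is $\Omega(k\,\Phi(N))$.

If $T<d$, this is $\Omega(T)$, because $\Phi(1)\ge\log2$, and
$T\ge d\,\Phi(T/d)$. Otherwise $k\ge d/2$ and $N\ge T/(2d)$. The function $\Phi$
is nondecreasing and satisfies $\Phi(u/2)\ge\Phi(u)/2$, so
$k\,\Phi(N)\ge d\,\Phi(T/d)/4$.

Under the additional assumptions of the theorem, $\epsilon T/d\ge\sqrt T$ and
$\epsilon/\delta\ge\delta^{-1/2}$. Hence $L(T/d)\ge\frac12\log T$,
$\lambda\ge\frac12\log(1/\delta)$ and $T\ge(d/\epsilon)\log T$. This gives the
displayed form of the bound.
\end{proof}

\section{Private learner for finite classes}\label{sec:upper}

The learner is built from a score for bit streams. Two bit streams are
neighbouring if they differ in one bit. It is convenient here to number the
rounds from zero.

\begin{proposition}\label{prop:score}
Let $D\ge1$ and $m\ge0$ be integers such that $\kappa=2^m$ satisfies
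$D^{1/3}\le\kappa\le D$, and put $K=\sqrt{D\kappa}$. There is a
$(324,\,2e^{36-\kappa})$-private algorithm that reads bits
$z_0,\dots,z_{2^D-1}$ and releases a score $Z_t\in[0,\infty]$ before reading
$z_t$, with the following property. Let $\widetilde Z$ be the output of an
independent run on the all-zero stream. If exactly $k\ge1$ ones precede round
$t$, then
\[
 \bP\big[Z_t\le\widetilde Z_t\big]=O(K^2/k^2).
\]
\end{proposition}

Our basic tool is the sparse vector technique~\cite{DNRRV09,DR14}, in the
following form.

\begin{definition}[Threshold test]
For integers $a,c\ge1$, $\Test(a,c)$ draws independent Laplace variables
$\rho,\nu_1,\nu_2,\dots$ of scale $c/(12a)$. It receives numbers
$Q_1,Q_2,\dots$. Its $r$th comparison \emph{succeeds} if
$Q_r+\nu_r\ge c/2+\rho$. The test \emph{fires} at the first success, and it
reveals only whether and when it fires.
\end{definition}

The test has three properties.
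\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item If each $Q_r$ changes by at most one, the probability of each outcome
changes by a factor of at most $e^{36a/c}$. This follows, as usual, by
increasing $\rho$ by one and the noise of the successful comparison by two.
\item For fixed noise, increasing the inputs cannot delay the firing.
\item Each noise variable has absolute value at least $c/4$ with probability
$e^{-3a}$. If $|\rho|,|\nu_r|<c/4$, the $r$th comparison fails when $Q_r=0$ and
succeeds when $Q_r\ge c$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
The proof has three steps. We first replace interval counts by quantities of
low sensitivity, then measure these privately, and finally analyse the
resulting score. The lemmas are proved in Section~\ref{sec:upperproofs}.

Extend the stream by zeros, and write $z(A)$ for the number of ones in a set
$A$ of rounds. A \emph{dyadic interval of height $h$} has the form
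$[u2^h,(u+1)2^h)$ for an integer $u\ge0$. Put
$\lfloor t\rfloor_h=2^h\lfloor t/2^h\rfloor$. Let
$w=\lceil\sqrt{D/\kappa}\rceil$. For each \emph{scale} $i=0,\dots,m$, set
\[
 c_i=2^i,\qquad r_i=2^{\lfloor\min\{i,m-i\}/2\rfloor},\qquad
 a_i=\frac{c_i}{r_i},\qquad w_i=r_i^2w,\qquad
 H_i=\Big\lceil\frac{D}{a_iw_i}\Big\rceil .
\]
Scale $i$ handles clusters of size $c_i$ in a tree of degree $2^{a_i}$. Its
levels form $H_i$ bands of $w_i$ levels each, and its share of the privacy
budget is proportional to $1/r_i$. Note that $a_m=c_m=\kappa$.

\begin{lemma}\label{lem:parameters}
Each $a_i$ is a positive integer, and $a_i$ divides $a_{i+1}$ for $i<m$.
Moreover,
\[
 \sum_{i<m}\frac1{r_i}\le8,\qquad
 c_iw_i\le2K,\qquad
 \sum_{i<m}c_iH_i\le9K,\qquad
 \sum_{i<m}(c_iw_i)^2H_ie^{-2a_i}=O(K^2).
\]
\end{lemma}

For a round $t<2^D$, the \emph{segment} of scale $i$ and level $j\ge0$ is
\[
 G_{i,j}(t)=\big[\lfloor t\rfloor_{(j+1)a_i},\ \lfloor t\rfloor_{ja_i}\big).
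\]
It is empty when $j\ge D/a_i$. For each $i$, the segments partition $[0,t)$.
Since $a_i$ divides $a_{i+1}$, the partition at scale $i$ refines the one at
scale $i+1$. A segment of scale $i$ is \emph{rich} if it contains at least $c_i$
ones. Let $N_i(t)$ be the number of rich segments of scale $i$.

\medskip
\noindent\textbf{Step 1: assign loads with sensitivity one.}
Fix a scale $i<m$ and write $g=a_iw_i$. For $0\le b<H_i$, \emph{band} $b$
consists of the levels $bw_i,\dots,(b+1)w_i-1$. Its \emph{cells} are the dyadic
intervals of height $bg$, and its \emph{boxes} are those of height $(b+1)g$. In
a box with consecutive cells $V_1,\dots,V_{2^g}$, define
\[
 \sigma_s=\sum_{u=1}^{s}\min\{z(V_u),c_i\},\qquad
 \load(V_s)=(\sigma_s-c_i)_+-(\sigma_{s-1}-c_i)_+ ,
\]
where $v_+=\max\{v,0\}$. In words, each cell's count is capped at $c_i$, and
each box discards the first $c_i$ units it receives. Loads are nonnegative, and
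the load of a cell is known once its last bit has been read. A segment whose
level is in band $b$ is a union of cells of that band. Its load is the sum of
their loads.

\begin{lemma}\label{lem:loads}
For each scale $i<m$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item Changing one input bit changes the load of at most one cell among all
bands, and by at most one.
\item For every $t$, at least $N_i(t)-H_i$ of the segments $G_{i,j}(t)$ have
load at least $c_i$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 2: measure one level in each band.}
For each $i<m$ and $b<H_i$, independently choose a uniform level $J_{i,b}$ in
band $b$. Every dyadic interval of height $(J_{i,b}+1)a_i$ splits into
$2^{a_i}$ children of height $J_{i,b}a_i$, each a union of cells of band $b$.
Run an independent $\Test(a_i,c_i)$ in each such interval. For
$1\le r<2^{a_i}$, when the $r$th child ends, give the test the total load of the
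first $r$ children. Let $F_{i,b}(t)$ indicate whether the test in the interval
containing $t$ has fired before round $t$. Define
\[
 W_t=\sum_{i<m}4c_iw_i\sum_{b<H_i}F_{i,b}(t).
\]

Scale $m$ is handled by a single independent copy of $\Test(\kappa,\kappa)$,
which we call the \emph{alarm}. List the distinct nonempty intervals of the form
$G_{m,j}(t)$ by their right endpoints, breaking ties in a fixed way. When such
an interval $G$ ends, give $z(G)$ to the alarm. We override the comparison so
that it always fails if $z(G)=0$ and always succeeds if $z(G)\ge\kappa$. Skipping
empty counts in this way is the device used in stability-based
histograms~\cite{KKMN09}. The released score is
\[
 Z_t=\begin{cases}
 \infty,&\text{if the alarm has fired before round }t,\\
 W_t,&\text{otherwise.}
 \end{cases}
\]

\begin{lemma}\label{lem:alarm}
The alarm is $(36,\,2e^{36-\kappa})$-private.
\end{lemma}

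To prove privacy of the score, fix the levels $J_{i,b}$. By
Lemma~\ref{lem:loads}(i), changing a bit affects at most one test at each scale
$i<m$, and changes each input of that test by at most one. By (T1), all tests of
scale $i$ together are $(36/r_i,0)$-private. We compose over the scales and the
alarm. Since $36\cdot8+36=324$, this gives the stated privacy parameters.

\medskip
\noindent\textbf{Step 3: compare with the all-zero stream.}
Fix a round $t$ preceded by $k$ ones. We may assume that $k\ge36K$. The alarm
never fires on the all-zero stream, so $\widetilde Z_t$ is finite. If
$N_m(t)\ge1$, then $Z_t=\infty$ and there is nothing to prove. Assume that
$N_m(t)=0$.

For each one before round $t$, take the largest $i$ for which the scale-$i$
segment containing it is rich. Such an $i$ exists because $c_0=1$, and it is
smaller than $m$. This segment lies inside a segment of scale $i+1$ that is not
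rich, so it contains fewer than $2c_i$ ones. Therefore
\begin{equation}\label{eq:cover}
 k\le\sum_{i<m}2c_iN_i(t).
\end{equation}

Let $F^0_{i,b}(t)$ and $W^0_t$ be the values obtained on the all-zero stream
with the same levels and the same noise. By (T2),
$F_{i,b}(t)\ge F^0_{i,b}(t)$. A test of scale $i$ uses $2^{a_i}$ noise
variables. Hence, conditional on any value of $J_{i,b}$, (T3) gives
\begin{equation}\label{eq:null}
 \bP\big[F^0_{i,b}(t)=1\big]\le2^{a_i}e^{-3a_i}\le e^{-2a_i}.
\end{equation}
Suppose that $J_{i,b}=j$ and that $G_{i,j}(t)$ has load at least $c_i$. This
load is the latest input to the test that defines $F_{i,b}(t)$. By (T3)
and~\eqref{eq:null}, we then have $F_{i,b}(t)-F^0_{i,b}(t)=1$ with probability
at least $1-2e^{-3}-e^{-2}\ge1/2$. Each level is chosen with probability
$1/w_i$. Combining Lemma~\ref{lem:loads}(ii), \eqref{eq:cover} and
Lemma~\ref{lem:parameters},
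\[
 \bE\big[W_t-W^0_t\big]\ge\sum_{i<m}2c_i\big(N_i(t)-H_i\big)
 \ge k-18K\ge\frac k2 .
\]
Different pairs $(i,b)$ use independent randomness. Thus $W_t-W_t^0$ is a sum
of independent variables with values in $[0,8K]$, and the Chernoff bound gives
\[
 \bP\big[W_t-W^0_t\le k/4\big]\le e^{-k/(128K)}=O(K^2/k^2).
\]
By independence, \eqref{eq:null} and Lemma~\ref{lem:parameters}, we also have
$\Var(W^0_t)=O(K^2)$. Since $\widetilde Z_t$ is an independent copy of $W^0_t$,
Chebyshev's inequality gives
\[
 \bP\big[\widetilde Z_t-W^0_t\ge k/4\big]=O(K^2/k^2).
\]
Outside these two events, $Z_t\ge W_t>\widetilde Z_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $T$ is trivial. For the bound $|\cX|/\delta$ we
follow~\cite{DSS24}: retain each example with probability $\delta$, and predict
one at $x$ exactly when $(x,1)$ has been retained. This learner is
$(0,\delta)$-private and makes at most $1/\delta$ expected mistakes per point.
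It remains to attain the two middle terms of~\eqref{eq:phi}.

Let $D=\lceil\log_2(2+\epsilon T)\rceil$, so that $D=\Theta(L)$. Let $\kappa$ be
the least power of two that is at least $\max\{\lambda,D^{1/3}\}$, with
$\kappa=\infty$ if $\delta=0$. We first construct a
$(648,\,4e^{36-\kappa})$-private \emph{base learner} with horizon $2^D$ and
expected mistake bound
\begin{equation}\label{eq:base}
 O\big(|\cX|\min\{\sqrt{D\kappa},D\}\big)
 =O\big(|\cX|\min\{L^{2/3}+\sqrt{L\lambda},\,L\}\big).
\end{equation}

\noindent\textbf{The base learner when $\kappa\le D$.}
For each pair $(x,y)$, run an independent copy $Z^{x,y}$ of the score on the
bits $\one\{(x_t,y_t)=(x,y)\}$. Release
\[
 h_t(x)=\one\big\{Z_t^{x,1}>Z_t^{x,0}\big\}.
\]
Replacing an example changes one bit in each of two streams, which gives the
privacy parameters. On a stream realised by $f$, the copy for $(x,1-f(x))$
receives only zeros. By Proposition~\ref{prop:score}, the $(k+1)$st occurrence
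of $x$ causes a mistake with probability $O(\min\{1,K^2/k^2\})$. Summing over
$k$ gives $O(K)$ expected mistakes at $x$.

\medskip
\noindent\textbf{The base learner when $\kappa>D$.}
For each $x$, run $\Test(D,D)$. At the start of each round, give it the number
of examples $(x,1)$ seen so far. Predict one at $x$ exactly when this test has
fired. Replacing an example affects at most two tests, so the learner is
$(72,0)$-private by (T1). With probability at least
$1-(2^D+1)e^{-3D}\ge1-2^{-D}$, all noise variables of the test for $x$ have
absolute value below $D/4$. On this event, (T3) shows that there are at most $D$
mistakes at $x$. The expected number is therefore at most $D+1$.

\medskip
\noindent\textbf{Reducing the privacy parameter.}
Let $q=\lceil e^{648}/\epsilon\rceil$ and cut the stream into blocks of $q$
rounds. There are at most $1+\epsilon T\le2^D$ blocks. Throughout a block,
release the current hypothesis of the base learner. When the block ends, pass
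one uniformly chosen example from it to the base learner.

For privacy, fix the choices in all blocks except the one containing the changed
example, and apply Fact~\ref{fact:dp}(b) with $\gamma=1/q$. The resulting
parameters are at most $e^{648}/q\le\epsilon$ and
$4e^{36-\kappa}/q\le\epsilon e^{-\lambda}\le\delta$.

For the mistake bound, complete the last block by repeating the last example.
The hypothesis used in a block is independent of the example sampled from that
block. The expected number of mistakes is therefore at most $q$ times that of
the base learner. The sampled stream is realisable and independent of the base
learner's randomness, so~\eqref{eq:base} applies. Since $q=O(1/\epsilon)$, this
proves Theorem~\ref{thm:upper}, and with it the upper bound in
Theorem~\ref{thm:point}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
For (i), put $u=\epsilon T\ge d^2\ge4$. Then
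$\epsilon T/d\ge\sqrt u\ge\log(2+u)$ and
$\log(2+\sqrt u)\ge\frac12\log(2+u)$. Hence $\Phi(T/d)\ge\Phi(T)/2$, and
Theorems~\ref{thm:dimension} and~\ref{thm:upper} match.

For (ii), a nontrivial class realises all one-bit streams for some $x_0$ and
$x$, after exchanging the two labels at $x_0$ if necessary. The lower bound is
then Proposition~\ref{prop:onebit}. For the upper bound, identify any two points
that no member of $\cH$ distinguishes. At most $2^{|\cH|}$ points remain, and
Theorem~\ref{thm:upper} applies.

The finite case of (iii) follows from (ii). An infinite class of finite
Littlestone dimension has infinite star number~\cite{Han24}. That is, for every
$T$ there are $T+1$ points and some $f\in\cH$ such that each of these points is
the only one among them at which some member of $\cH$ differs from $f$. Adding
$f$ modulo two gives all point functions on $T+1$ points. For that class, every
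$(1/2,1/(20\log T))$-private learner makes $\Omega(\log T)$ mistakes with
constant probability on some stream~\cite[Theorem~11]{CLNSS24}. The matching
upper bound is the expected mistake bound
$O(2^{2^{O(d)}}\log(T/\delta)/\epsilon)$ for classes of Littlestone dimension
$d$~\cite[Theorem~1.1]{LWY25}.
\end{proof}

\section{Open problems and discussion}

Our bounds determine the dependence on $T$, $\epsilon$ and $\delta$ for each
nontrivial finite class. They do not determine the dependence on the class,
since the lower bound scales with $d$ and the upper bound with $|\cX|$. A
concrete case is point functions on $N$ elements at $\delta=\Theta(1/\log T)$.
The rate is $(\log T)^{2/3}$ for constant $N\ge3$ and $\log T$ for $N>T$, and we
do not know it for all intermediate $N$.

The analysis of our learner also needs the stream to be fixed in advance. An
adversary who sees the released hypotheses could place examples in rounds where
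the score is misleading. We leave open whether $o(\log T)$ mistakes are possible
for $\Point$ against such an adversary at $\delta=1/\log T$. Finally, the
absolute constant in Theorem~\ref{thm:upper} is very large, because we amplify
privacy from a large constant parameter. We have not tried to reduce it.

\section{Proofs for the lower bound}\label{sec:lowerproofs}

We use the norm of the discrete Hilbert transform.

\begin{fact}[{\cite[Theorem~1.1]{BK19}}]\label{fact:hilbert}
For $p\ge2$ and every real sequence $X\in\ell^p(\mathbb Z)$,
\[
 \bigg(\sum_{\tau}\Big|\sum_{s\ne\tau}\frac{X_s}{\tau-s}\Big|^p\bigg)^{1/p}
 \le\pi\cot\Big(\frac{\pi}{2p}\Big)\|X\|_p\le2p\,\|X\|_p .
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:persistence}]
Given an error sequence, let $X_s\in[0,1]$ be its average over $I_s$, and define
\[
 Y_\tau=\sum_{s\in[n]\setminus\{\tau\}}\frac{X_s}{\tau-s}.
\]
Write $\Lambda_j=1+\frac12+\dots+\frac1j$, with $\Lambda_0=0$. Extend $X$ by
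zeros and apply Fact~\ref{fact:hilbert}. For every error sequence,
\begin{equation}\label{eq:moment}
 |Y_\tau|\le\Lambda_n,\qquad \frac1n\sum_{\tau=1}^n|Y_\tau|^p\le(2p)^p .
\end{equation}
Put $P_\tau=P_{R\cup C_\tau}$. We bound
$\Gamma=\frac1n\sum_{\tau=1}^n\int Y_\tau\,dP_\tau$ from both sides.

\medskip
\noindent\textbf{Upper bound on $\Gamma$.}
Let $P'_\tau$ be the pointwise minimum of $P_\tau$ and $e^pP_R$. By (E3), the
measure $P_\tau-P'_\tau$ has mass at most $\delta_q$. Each $P'_\tau$ has mass at
most one, so H\"older's inequality and~\eqref{eq:moment} give
\begin{align*}
 \Gamma
 &\le\Big(\frac1n\sum_\tau\int|Y_\tau|^p\,dP'_\tau\Big)^{1/p}+\delta_q\Lambda_n\\
 &\le\Big(e^p\int\frac1n\sum_\tau|Y_\tau|^p\,dP_R\Big)^{1/p}+\delta_q\Lambda_n
 \le2ep+\delta_q\Lambda_n .
\end{align*}

\noindent\textbf{Lower bound on $\Gamma$.}
Let $\mu^*=\max_{\tau<s}\mu_{R\cup C_\tau}(I_s)$. Under $P_\tau$, the mean of
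$X_s$ is at most $\mu^*$ when $s>\tau$. By (E2), it equals $\mu_R(I_s)$ when
$s<\tau$. Therefore
\[
 \Gamma\ge\frac1n\sum_{s=1}^n\mu_R(I_s)\Lambda_{n-s}-\mu^*\Lambda_n
 \ge\big(\mu_R(I)-\mu^*\big)\Lambda_n-1 .
\]
The second inequality uses $\mu_R(I_s)\le1$ and the identity
$\sum_{s=1}^n(\Lambda_n-\Lambda_{n-s})=n$.

The two bounds give $\mu^*\ge\mu_R(I)-(2ep+1)/\Lambda_n-\delta_q$. The lemma
follows because $2ep+1\le6p$ for $p\ge2$, and $\Lambda_n\ge\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Split the first $n\ell$ rounds of $I$ into blocks $I_1,\dots,I_n$ of length
$\ell$. Fewer than $n$ rounds are left out, so the average of $\mu_R$ over these
blocks is at least $\mu_R(I)-1/\ell$.

For each $\tau$, build $C_\tau$ by the greedy rule of~\cite{LWY24}. Start from
the empty set and scan $I_\tau\cup\dots\cup I_n$ from left to right. Add round
$t$ if $\mu_{R\cup C_\tau}(t)\ge1/4$ for the current set $C_\tau$, and stop once
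$q$ rounds have been added. By (E2), later additions do not alter the values
already examined. Thus, for the final set $C_\tau$, a scanned round $t$ belongs
to $C_\tau$ exactly when $\mu_{R\cup C_\tau}(t)\ge1/4$.

Take $\tau<s$ from Lemma~\ref{lem:persistence} and put $C=C_\tau$. By the
definition of $\eta$,
\[
 \sum_{t\in I_s}\Big(\mu_{R\cup C}(t)-\frac14\Big)
 \ge\ell\Big(\mu_R(I)-\eta-\frac14\Big)+q .
\]
The scanned rounds contribute at most $q$ to this sum. Let $I'$ be the part of
$I_s$ that the scan did not reach. Then
\[
 \sum_{t\in I'}\Big(\mu_{R\cup C}(t)-\frac14\Big)
 \ge\ell\Big(\mu_R(I)-\eta-\frac14\Big)\ge\frac\ell8 .
\]
Each summand is at most one, so $|I'|\ge\ell/8$. In particular the scan stopped
early, which means that $|C|=q$ and that $I'$ is an interval lying after $C$.
Dividing by $|I'|\le\ell$ gives $\mu_{R\cup C}(I')\ge\mu_R(I)-\eta$.
\end{proof}

For Lemma~\ref{lem:baseline} we need the following result of Sanyal.

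\begin{fact}[{\cite[Lemma~4]{San26}}]\label{fact:sanyal}
Let $N\ge1$ and $0\le\delta'\le1/4$. For every $(1/100,\delta')$-private
learner, there is a distribution over one-bit streams of length $N$ with the
following properties. The expected number of informative examples is
$\bar k=\Theta(\min\{(\log(2N))^{2/3},1/\delta'\})$, and the expected number of
mistakes on these examples is at least $\bar k/4$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:baseline}]
We modify the repetition argument of~\cite[Lemma~5]{San26}. Let
\[
 q=\min\Big\{T,\Big\lceil\frac1{100\max\{\epsilon,\delta\}}\Big\rceil\Big\},
 \qquad N=\lfloor T/q\rfloor,\qquad \gamma=\frac1{200}.
\]
Both $(q-1)\epsilon$ and $(q-1)\delta$ are at most $1/100$.

Define an auxiliary learner with horizon $N$ that runs two independent copies of
the given learner. In each round it picks one copy uniformly, feeds it $q$
dummies, and releases a uniformly chosen one of the $q$ hypotheses produced in
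those rounds. It then receives an example. With probability $\gamma$ it feeds
$q$ repetitions of this example to the other copy, and otherwise it feeds that
copy $q$ dummies.

If $\gamma$ were one, Fact~\ref{fact:dp}(a) would make this learner
$(1.01,\,1.02q\delta)$-private, since only one copy sees a changed example. By
Fact~\ref{fact:dp}(b), the auxiliary learner is $(1/100,\delta')$-private with
$\delta'=1.02\gamma q\delta\le1/4$.

Fix a one-bit auxiliary stream and an informative round $r$. Let $\alpha_r$ be
the auxiliary mistake probability in that round. By symmetry, $\alpha_r$ is the
probability that the first copy mislabels $x$ at a uniform position of its $r$th
block, if that block consists of dummies. With probability $\gamma/2$,
independently of the past, this block consists of informative examples instead.
Each hypothesis in the block is then preceded by at most $q-1$ changed examples.
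Conditional on the earlier input, group privacy applies with multiplicative
factor at most $e^{1/100}$ and additive term at most $e^{1/100}/100\le1/8$. The
first copy therefore makes at least
\[
 \frac{\gamma q}{2}\,e^{-1/100}\Big(\alpha_r-\frac18\Big)
\]
expected mistakes in this block.

Sum over informative rounds and average over the distribution from
Fact~\ref{fact:sanyal}. The expected number of mistakes of the first copy is
\[
 \Omega(q\bar k)=\Omega\big(\min\{q(\log(2N))^{2/3},\,1/\delta\}\big).
\]
Its input is a one-bit stream independent of its own randomness. Some fixed
stream thus attains this bound, and we pad it with dummies to length $T$.

If $q=T$, the bound is $\Omega(\min\{T,1/\delta\})$. If $q<T$ and
$\delta\ge\epsilon$, then $q\ge1/(100\delta)$ and the bound is
$\Omega(1/\delta)$. In the remaining case,
$1/(100\epsilon)\le q\le2/\epsilon$ and $2N\ge\max\{2,\epsilon T/2\}$. Hence
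$\log(2N)\ge L/3$, and the bound is
$\Omega(\min\{L^{2/3}/\epsilon,1/\delta\})$.
\end{proof}

\section{Proofs for the private learner}\label{sec:upperproofs}

\begin{proof}[Proof of Lemma~\ref{lem:parameters}]
By definition, $r_i$ is a power of two with $r_i^2\le\min\{c_i,\kappa/c_i\}$,
and $r_{i+1}\le2r_i$. Thus the $a_i$ are nondecreasing powers of two with
$a_i\ge\sqrt{c_i}$, which proves divisibility. Also,
\[
 \sum_{i<m}\frac1{r_i}\le2\sum_{j\ge0}2^{-\lfloor j/2\rfloor}=8 .
\]
Since $1\le\kappa\le D$, we have $\kappa\le K$ and
$\sqrt{D/\kappa}\le w\le\min\{2\sqrt{D/\kappa},D\}$. It follows that
$c_iw_i\le\kappa w\le2K$ and
\[
 \sum_{i<m}c_iH_i\le\sum_{i<m}\Big(c_i+\frac{D}{r_iw}\Big)
 \le\kappa+\frac{8D}w\le9K .
\]
Finally, $w_i\le c_iw$ gives $w_i^2H_i\le w_i^2+w_iD\le2c_i^2wD$. Hence
\[
 \sum_{i<m}(c_iw_i)^2H_ie^{-2a_i}
 \le2wD\sum_{i\ge0}2^{4i}e^{-2\cdot2^{i/2}}=O(wD).
\]
The assumption $\kappa\ge D^{1/3}$ gives
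$wD\le2D^{3/2}\kappa^{-1/2}\le2D\kappa=2K^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loads}]
Write $c=c_i$. For (i), suppose that a zero is changed to a one, and let
$z(\cdot)$ denote counts before the change. Let $A_b$ be the dyadic interval of
height $bg$ containing the changed round. In band $b$, the change can affect
only the box $A_{b+1}$, and only through its cell $A_b$.

If $z(A_b)\ge c$, the capped count of this cell is unchanged, and so are all
loads in the band. If $z(A_{b+1})<c$, every $\sigma_s$ in the box is at most $c$
both before and after the change, so its loads remain zero. Loads can therefore
change only if
\[
 z(A_b)<c\le z(A_{b+1}).
\]
The intervals $A_b$ are nested, so at most one band satisfies this condition.

In that band, let $A_b$ be cell number $s_0$ of its box. The change increases
$\sigma_s$ by one exactly for $s\ge s_0$. It thus increases $(\sigma_s-c)_+$ by
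$\one\{s\ge s_0\}\one\{\sigma_s\ge c\}$. This is a nondecreasing
$\{0,1\}$-valued function of $s$ that vanishes at $s=0$. Its successive
differences are the changes in the loads. At most one of them is nonzero, and
that one equals one.

For (ii), every nonempty segment has level $j<D/a_i\le H_iw_i$, so it belongs to
one of the $H_i$ bands. The segments belonging to a given band are disjoint
intervals made of its cells, and they all lie in the box containing $t$. The
capped counts in a rich segment sum to at least $c$: either one of its cells
reaches the cap, or none of them is reduced. Consequently $\sigma_s\ge c$ from
the end of the leftmost rich segment onwards. After that point, the load of each
cell equals its capped count. Every other rich segment of the band thus has load
at least $c$. There is at most one exception per band, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
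Fix two streams that differ in round $t_0$. Let $\mathcal Q$ be the set of
queried intervals containing $t_0$. There are at most $D$ levels, and each
contributes fewer than $2^\kappa$ such intervals. Hence
$|\mathcal Q|\le D2^\kappa\le\kappa^32^\kappa$.

For the analysis, define a modified alarm in which the overrides are disabled on
$\mathcal Q$. By (T3), on either stream the two alarms agree unless $\rho$, or
the noise of some query in $\mathcal Q$, has absolute value at least $\kappa/4$.
This event has probability at most
\[
 (\kappa^32^\kappa+1)e^{-3\kappa}\le e^{-\kappa}.
\]

Queries outside $\mathcal Q$ have equal counts on the two streams, so the
remaining overrides are the same on both. Delete all queries that are
overridden. The modified alarm fires at the earlier of two times: the first
forced success, which is common to the two streams, and the firing time of an
ordinary $\Test(\kappa,\kappa)$ on the queries that remain. By (T1), its output
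probabilities on the two streams differ by a factor of at most $e^{36}$.

Returning to the original alarm on both streams adds at most
$(1+e^{36})e^{-\kappa}\le2e^{36-\kappa}$ to the privacy inequality.
\end{proof}

\end{document}
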